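# A Short Proof of Solution Existence for Convex Quadratic Programming Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Tam proved that a continuous convex quadratic function on a real Hilbert space attains its infimum over a nonempty set defined by finitely many continuous convex quadratic inequalities, provided that the infimum is finite and that either the quadratic part of the objective is a Legendre form or all the operators involved have finite rank. We give one short proof of both statements. It uses no recession directions, least norm elements or induction. The same argument works when the sum of the objective operator and any subfamily of the constraint operators has closed range.

## 1. Introduction

Does a feasible quadratic program with a finite optimal value have a solution? For linear constraints in $\mathbb R^n$ the answer is yes, by the theorem of M. Frank and P. Wolfe [9]. It remains yes in $\mathbb R^n$ when the objective and the finitely many constraint functions are convex quadratics; see E. G. Belousov [1], Z.-Q. Luo and S. Zhang [12], and E. G. Belousov and D. Klatte [2].

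In a Hilbert space, weak compactness settles the convex problem when the constraint set is bounded, but attainment can fail in general [7, Example 3.3]. J. F. Bonnans and A. Shapiro [4, Theorem 3.128] treated linear constraints by assuming that the quadratic part of the objective is a Legendre form. V. V. Dong and N. N. Tam proved attainment under this assumption for convex problems with finitely many convex quadratic constraints [7, Theorem 3.2]. They proved it separately for problems whose operators all have finite rank [7, Theorem 3.9], and they studied nonconvex objectives in [8].

The proofs in [7] are the only ones we know of these two theorems. Following the method of [12], they take the least norm points of shrinking sublevel sets and, if these points are unbounded, extract a recession direction. The Legendre theorem is then split into three subcases, one of which needs a separate existence theorem for unconstrained problems, while another passes to fewer constraints. The finite-rank theorem is proved by induction on the number of constraints. Other approaches in $\mathbb R^n$ use asymptotic directions [3], an iterative reduction of the constraint system [14], or induction on the dimension [6, 13].

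Our aim is to prove both theorems, with unchanged hypotheses, by one direct construction. We fix a sublevel set $S$ of the problem and ask which of the given functions are bounded on it. The bounded ones depend only on an orthogonal projection $Px$ of the variable, and $P(S)$ is a bounded set. We minimize over the closure of $P(S)$. A single average then turns the minimizer into a point that satisfies all the remaining constraints.

Several ingredients have precedents. Lemma 3.1 below is in substance a classical fact about Legendre forms (see [4, 10]), and we include its proof. Setting aside constraints that can be driven to $-\infty$ is done along recession directions in [7, 12, 14]. The common kernel of all the data is factored out in the proof of [7, Theorem 3.9], and the link between attainment and closed projections is developed in [13]. Bounding the homogeneous parts of a polynomial by its values on a segment is a standard device, used for example in [11, Lemma 2.3]. What we have not seen elsewhere is the choice of the projection according to boundedness on $S$, combined with the averaging step. Together they replace the recession analysis and the induction.

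Section 2 fixes the notation and the textbook facts that we use. Section 3 contains the proof and its closed range variant. Section 4 ends with a question.

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, and $\rightharpoonup$ and $\to$ denote weak and norm convergence. By a *positive semidefinite operator* we mean a continuous linear self-adjoint map $B\colon\mathcal H\to\mathcal H$ with $\langle x,Bx\rangle\ge0$ for all $x$. Its quadratic form is convex. The Cauchy–Schwarz inequality for $\langle\cdot,B\,\cdot\rangle$, applied to $x$ and $Bx$, gives

$$\|Bx\|^2\le\|B\|\,\langle x,Bx\rangle\qquad(x\in\mathcal H).\tag{2.1}$$

**Definition 2.1.** (See [10, p. 551].) A continuous quadratic form $Q$ on $\mathcal H$ is a *Legendre form* if it is weakly lower semicontinuous and if $x^k\rightharpoonup x$ together with $Q(x^k)\to Q(x)$ implies $x^k\to x$.

The only existence result that we quote is the following consequence of weak compactness.

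**Proposition 2.2.** (See [5, Corollary 3.23].) *A continuous convex function on $\mathcal H$ attains its minimum on every nonempty bounded closed convex subset of $\mathcal H$.*

The problem under study is

$$\begin{aligned}\min\quad&f(x):=\tfrac12\langle x,Tx\rangle+\langle c,x\rangle\\ \text{s.t.}\quad&g_i(x):=\tfrac12\langle x,T_ix\rangle+\langle c_i,x\rangle+\alpha_i\le0,\quad i=1,\dots,m.\end{aligned}\tag{CQP}$$

Here $T,T_1,\dots,T_m$ are positive semidefinite operators, $c,c_i\in\mathcal H$ and $\alpha_i\in\mathbb R$. We write $F$ for the set of feasible points.

## 3. Optimal solution existence

The Legendre and finite-rank assumptions enter only through the following estimate.

**Lemma 3.1.** *Let $B$ be a positive semidefinite operator. Suppose that either*

(i) *there is a nonnegative Legendre form $Q$ with $Q(x)\le\langle x,Bx\rangle$ for all $x$, or*

(ii) *$B$ has finite rank.*

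*Then there is $\gamma>0$ such that*

$$\langle u,Bu\rangle\ge\gamma\|u\|^2\qquad\text{for all }u\in(\ker B)^\perp.\tag{3.1}$$

*Proof.* Otherwise there are unit vectors $u^k\in(\ker B)^\perp$ with $\langle u^k,Bu^k\rangle\to0$. Passing to a subsequence, we have $u^k\rightharpoonup u\in(\ker B)^\perp$. By (2.1), $Bu^k\to0$, so $Bu=0$ and hence $u=0$. Under (i), $Q(u^k)\to0=Q(0)$. Under (ii), the space $(\ker B)^\perp$ is finite-dimensional. Either way $u^k\to0$, which is impossible for unit vectors. $\square$

The two cases of the next theorem are Theorems 3.2 and 3.9 of [7].

**Theorem 3.2** (Frank–Wolfe-type theorem of Dong and Tam)**.** *In* (CQP), *let $F$ be nonempty and let $f$ be bounded below on $F$. Suppose that either*

(i) *$\langle x,Tx\rangle$ is a Legendre form, or*

(ii) *$T,T_1,\dots,T_m$ have finite rank.*

*Then $f$ attains its infimum on $F$.*

*Proof.* Moving the origin to a feasible point and dropping the resulting constant from the objective changes none of the operators. So we may assume that $0\in F$. Put $g_0=f$, $T_0=T$, $c_0=c$, and

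$$S=\{x\in\mathcal H\mid g_i(x)\le0,\ i=0,1,\dots,m\}.$$

The set $S$ is convex and contains $0$. Since $f(0)=0$ and $f>0$ on $F\setminus S$, we have $f^*:=\inf_Ff=\inf_Sf$. Split the indices $0,1,\dots,m$ into

$$I=\{i\mid \inf\nolimits_Sg_i>-\infty\},\qquad J=\{j\mid \inf\nolimits_Sg_j=-\infty\}.$$

By hypothesis, $0\in I$.

*Step 1: Project.* Define a positive semidefinite operator by $Bx=\sum_{i\in I}\big(T_ix+\langle c_i,x\rangle c_i\big)$, so that

$$\langle x,Bx\rangle=\sum_{i\in I}\big(\langle x,T_ix\rangle+\langle c_i,x\rangle^2\big).\tag{3.2}$$

Let $P$ be the orthogonal projection onto $(\ker B)^\perp$. If $v\in\ker B$, then (3.2) and (2.1) give $T_iv=0$ and $\langle c_i,v\rangle=0$ for all $i\in I$. Taking $v=x-Px$, we obtain

$$g_i(Px)=g_i(x)\qquad(x\in\mathcal H,\ i\in I).\tag{3.3}$$

For $i\in I$ the function $g_i$ is bounded above and below on $S$. Since $x\in S$ implies $x/2\in S$, the identities

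$$\begin{aligned}\langle x,T_ix\rangle&=4g_i(x)-8g_i(x/2)+4g_i(0),\\ \langle c_i,x\rangle&=-g_i(x)+4g_i(x/2)-3g_i(0)\end{aligned}$$

show that the form (3.2) is bounded on $S$. Lemma 3.1 applies to $B$: in case (i) we have $\langle x,Tx\rangle\le\langle x,Bx\rangle$ because $0\in I$, and in case (ii) $B$ has finite rank. Thus $\gamma\|Px\|^2\le\langle Px,BPx\rangle=\langle x,Bx\rangle$, and there is $\rho>0$ such that

$$\|Px\|\le\rho\qquad(x\in S).\tag{3.4}$$

*Step 2: Minimize.* The closure of $P(S)$ is nonempty, bounded, closed and convex. By Proposition 2.2, $f$ attains its minimum over this set at some point $y$. Clearly $Py=y$ and $\|y\|\le\rho$. By (3.3) and continuity,

$$f(y)\le f^*\qquad\text{and}\qquad g_i(y)\le0\quad(i\in I).\tag{3.5}$$

*Step 3: Average.* Let $r=|J|$, which may be $0$. Let $M$ be a common upper bound for $g_0,\dots,g_m$ on the ball $\|x\|\le(2r+1)\rho$. For each $j\in J$ choose $z_j\in S$ with $g_j(z_j)\le-M$, and put

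$$w=(r+1)y-\sum_{j\in J}Pz_j,\qquad \bar x=\frac1{r+1}\Big(w+\sum_{j\in J}z_j\Big).$$

Then $P\bar x=y$. So (3.3) and (3.5) give $f(\bar x)\le f^*$ and $g_i(\bar x)\le0$ for $i\in I$.

Now let $j\in J$. By (3.4), $\|w\|\le(2r+1)\rho$, so $g_j(w)\le M$. Since $g_j$ is convex and is nonpositive on $S$,

$$(r+1)\,g_j(\bar x)\le g_j(w)+g_j(z_j)+\sum_{l\in J\setminus\{j\}}g_j(z_l)\le M-M+0=0.$$

Hence $\bar x\in F$ and $f(\bar x)=f^*$. $\square$

A planar example shows why Step 3 is needed.

**Example 3.3.** In $\mathbb R^2$, let $f(x)=\frac12x_1^2-x_1$ and $g_1(x)=\frac12x_1^2-x_2$. Then
$$S=\{x\mid 0\le x_1\le2,\ x_2\ge\tfrac12x_1^2\},\qquad I=\{0\},\qquad J=\{1\}.$$
Here $Px=(x_1,0)$, and $P$ maps the unbounded set $S$ onto the segment $[0,2]\times\{0\}$. Step 2 gives the point $y=(1,0)$, which is infeasible. Step 3, with $z_1=(0,t)$ and $t$ large, gives $w=(2,0)$ and the solution $\bar x=(1,t/2)$.

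**Remark 3.4.** The proof allows $m=0$. Thus the unconstrained existence result [7, Lemma 3.1], which is a prerequisite for both proofs in [7], is here a special case.

The same three steps give a more general statement.

**Theorem 3.5** (Closed range version)**.** *In* (CQP), *let $F$ be nonempty and let $f$ be bounded below on $F$. Suppose that $T+\sum_{i\in L}T_i$ has closed range for every subset $L$ of $\{1,\dots,m\}$, including the empty set. Then $f$ attains its infimum on $F$.*

*Proof.* The proof of Theorem 3.2 used (i) and (ii) only to obtain (3.1) for the operator $B$ of Step 1. It is therefore enough to verify that estimate.

The operator $A=\sum_{i\in I}T_i$ has closed range because $0\in I$. By the bounded inverse theorem, it maps $(\ker A)^\perp$ isomorphically onto this range. It agrees with $B$ on the closed subspace $N=\{c_i\mid i\in I\}^\perp$, which has finite codimension.

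Recall that the sum of a closed subspace and a finite-dimensional subspace is closed. In particular, every subspace containing $N$ is closed. Hence

$$B(N)=A(N)=A\big((N+\ker A)\cap(\ker A)^\perp\big)$$

is closed, and so is $B(\mathcal H)=B(N)+B(N^\perp)$. The bounded inverse theorem now gives $\delta>0$ with $\|Bu\|\ge\delta\|u\|$ on $(\ker B)^\perp$. Together with (2.1), this yields (3.1). $\square$

**Remark 3.6.** An operator satisfying (3.1) has closed range, so by Lemma 3.1 both cases of Theorem 3.2 fall under Theorem 3.5. The latter also applies when $T,T_1,\dots,T_m$ are commuting orthogonal projections, since each sum is then self-adjoint with finite spectrum. If the projection $T$ has infinite-dimensional kernel and range, neither case of Theorem 3.2 applies.

## 4. Conclusions

The Legendre and finite-rank attainment theorems of Dong and Tam follow from one projection, one minimization over a bounded set, and one average. The assumptions on the operators serve only to provide the estimate (3.1), which also holds under the closed range condition of Theorem 3.5.

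That condition is not necessary. If $T_1$ is the identity, then $F$ is bounded, and every feasible problem has a solution whatever the positive semidefinite operator $T$ may be. This suggests a question: for which tuples $(T,T_1,\dots,T_m)$ does (CQP) have a solution for all $c$, $c_i$, $\alpha_i$ that make it feasible and bounded below?
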